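# Lower bounds for conical regularization that hold for every nested family of dilating cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Conical regularization replaces the ordering cone of a linearly constrained least-squares problem by dilating cones. The regularization error is always $O(\sqrt{\beta_\varepsilon})$, where $\beta_\varepsilon$ is the first-order decrease of the objective. Khan and Sama showed that it is $O(\beta_\varepsilon)$ exactly when the solution is a strict minimizer of the negative objective over the regularized trajectory. We ask how much can be gained by a good choice of the cones, allowing all nested dilating families and considering problems with nonzero optimal slack. For regular problems over a symmetric cone, we find the best exponent of $\beta_\varepsilon$ that a family can guarantee, and we show that the Henig cones attain it. For semidefinite matrices of order $n\ge3$, this exponent is $2^{n-2}/(2^{n-1}-1)$. For regular problems over the positive cone of an infinite-dimensional $L^2$ space, the best guarantee is $o(\sqrt{\beta_\varepsilon})$. Without regularity, every family for these two kinds of cones fails to give $o(\sqrt{\beta_\varepsilon})$ on some problem with two unknowns.

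**Keywords** Conical regularization · Dilating cones · Lower bounds · Symmetric cones · Strict minimality · Stability

**Mathematics Subject Classification** 90C20 · 90C22 · 90C31

## 1 Introduction

Consider separable Hilbert spaces $U$, $H$, and $Y$, each identified with its dual, and a closed, convex, and pointed cone $C\subset Y$. We are concerned with the problem

$$\text{minimize } J(u)=\frac12\|Su-z_d\|^2+\frac\kappa2\|u-u_d\|^2,\quad\text{subject to } w-Gu\in C,\tag{$P$}$$

with bounded linear maps $S:U\to H$ and $G:U\to Y$, data $z_d\in H$, $u_d\in U$, $w\in Y$, and $\kappa>0$. We assume that $(P)$ is feasible and denote its solution by $u_0$. The problem is *regular* if it has a KKT multiplier.

The conical regularization of [1] obtains multipliers by enlarging the cone. In this paper, a *dilating family* for $C$ consists of closed, convex, and pointed cones $C_\varepsilon$, $\varepsilon\in(0,1)$, such that

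$$C\setminus\{0\}\subset\operatorname{int}C_\varepsilon,\qquad C_\delta\subset C_\varepsilon\ \text{ for }\delta<\varepsilon,\qquad\bigcap_{\varepsilon}C_\varepsilon=C.$$

Putting $C_\varepsilon$ in place of $C$ gives a problem $(P_\varepsilon)$ with solution $u_\varepsilon$. Its optimality condition yields

$$\kappa\|u_\varepsilon-u_0\|^2\le\beta_\varepsilon,\qquad\text{where }\beta_\varepsilon:=-DJ(u_0)(u_\varepsilon-u_0).\tag{1}$$

For the Henig dilating cones [2,3], López and Sama [4] (see also [5]) improved this estimate under the condition

$$\inf_{v\in\mathbb T}\,-DJ(u_0)(v)>0,\tag{2}$$

where $\mathbb T$ is the set of weak cluster points of $(u_\varepsilon-u_0)/\|u_\varepsilon-u_0\|$ as $\varepsilon\downarrow0$. Khan and Sama [6, Lemma 2.3 and Theorem 3.1] proved that (2) is equivalent to the strict local minimality of $u_0$ for $-J$ over the regularized trajectory, and also to

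$$\|u_\varepsilon-u_0\|=O(\beta_\varepsilon).\tag{3}$$

The equivalence of (2) and (3) rests only on weak compactness, so it holds for any dilating family.

The cones are chosen by the user, and alternatives to the Henig cones have been proposed, see [7]. It is therefore natural to ask whether some family guarantees (2), or at least an exponent better than the $1/2$ in (1). A rate in terms of $\varepsilon$ cannot compare two families, since it changes under reparametrization. A rate in terms of $\beta_\varepsilon$ can.

We give three answers, under the standing assumptions (A1) and (A2) below. In Theorem 3.1, we prove that if $C$ has a suitable curved section, then for every dilating family there is a problem with two unknowns whose error is not $o(\sqrt{\beta_\varepsilon})$. This applies to $L^2_+[0,1]$ and to the semidefinite cone $\mathbb S^n_+$, $n\ge3$. It follows that a product of two nonzero semialgebraic cones has a family guaranteeing (2) if and only if it is polyhedral.

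Our main result, Theorem 3.5, concerns regular problems over a symmetric cone. The best exponent that a dilating family can guarantee is

$$\theta_m=\frac{2^m}{2^{m+1}-1},$$

where $m$ is read off from the ranks of the irreducible factors, and $m=n-2$ for $\mathbb S^n_+$, $n\ge2$. The Henig cones attain this exponent, and no family does better, even on strictly feasible problems. Finally, Theorem 3.8 shows that for regular problems over an infinite-dimensional $L^2_+$, the Henig cones give $o(\sqrt{\beta_\varepsilon})$ and no family guarantees any prescribed improvement. In all three results, the problem depends on the family, and the lower bound holds along a sequence $\varepsilon_k\downarrow0$.

Square-root estimates and non-Lipschitz behavior under a given perturbation are classical, see [8,9]. To our knowledge, lower bounds valid for all dilating families have not been obtained before. The upper bounds are the easier half: they combine the usual argument for Tikhonov regularization with the error bounds of Sturm [10] and Lourenço [11]. Our lower bounds borrow the chain of squarings in Sturm's worst-case example, a penalized maximum in the spirit of Ekeland [12], and the Baire category method. The new step is a comparison of neighboring problems that use the same unknown cone. If the error of one problem is too small, then a neighbor has a substantially smaller regularized optimal value, and this cannot happen everywhere.

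### Notation and preliminaries

As in [6], all problems are required to satisfy

(A1) $y_0:=w-Gu_0\neq0$.

(A2) $DJ(u_0)\ne0$.

By (A1), $u_0$ is strictly feasible for $(P_\varepsilon)$. Hence $(P_\varepsilon)$ has a multiplier, and (A2) is equivalent to the condition $u_\varepsilon\neq u_0$ used in [6]. Every weak cluster point of the bounded family $\{u_\varepsilon\}$ solves $(P)$, so $\beta_\varepsilon\to0$. We write $C^*$ for the positive dual cone and

$$\mathcal M=\{\mu\in C^*: DJ(u_0)+G^*\mu=0,\ \langle\mu,y_0\rangle=0\}$$

for the multiplier set of $(P)$.

Fix a unit vector $b$ that is positive on $C\setminus\{0\}$, and set $\Theta=\{y\in C:\langle b,y\rangle=1\}$. The Henig cones $C_\varepsilon=\operatorname{cl}\operatorname{cone}(\Theta+\varepsilon B_Y)$, with $B_Y$ the closed unit ball, form a dilating family [3]. Directly from the definition,

$$C_\varepsilon^*=\{\mu:\mu-\varepsilon\|\mu\|b\in C^*\}.\tag{4}$$

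A *symmetric cone* is a finite-dimensional, self-dual, homogeneous cone. We recall the following facts from [13]. Such a cone is a product of irreducible factors. These are half-lines (rank one), Lorentz cones (rank two), and cones of positive semidefinite Hermitian matrices of order $r\ge3$ (rank $r$) over the reals, the complex numbers, the quaternions or, for $r=3$, the octonions. A nonzero proper face of an irreducible factor is, in its span, an irreducible symmetric cone of smaller rank. If the factors of $C$ have ranks $r_j$, we define

$$\ell(C)=\sum_j(r_j-1),\qquad m(C)=\begin{cases}\ell(C),&\text{if some }r_j=1,\\ \ell(C)-1,&\text{otherwise.}\end{cases}$$

We use two error bounds from [11, Theorem 35, Proposition 38, and Remark 39]. Let $C$ be symmetric, let $y\in C$, and let $\mathcal A$ be an affine subspace meeting $C$. For each bounded subset of $C$ there is a constant $c$ such that all its points $x$ satisfy

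$$\operatorname{dist}(x,C\cap y^\perp)\le c\langle x,y\rangle^{1/2},\qquad\operatorname{dist}(x,C\cap\mathcal A)\le c\operatorname{dist}(x,\mathcal A)^{2^{-\ell(C)}}.\tag{5}$$

Finally, $L^2_+$ denotes the positive cone of any separable, infinite-dimensional $L^2$ space. This includes $\ell^2_+$.

## 2 Some basic results

We begin with the upper bounds that Section 3 will show to be optimal. For the estimate $\beta_\varepsilon=O(\varepsilon)$ in (a), see also [4].

**Proposition 2.1** *Let $(P)$ be regular, and let $\{C_\varepsilon\}$ be a Henig family.*

(a) *The ratio $\beta_\varepsilon/\varepsilon$ lies between two positive constants for small $\varepsilon$, and $\|u_\varepsilon-u_0\|=o(\sqrt{\beta_\varepsilon})$.*

(b) *If $C$ is symmetric and $m=m(C)$, then $\|u_\varepsilon-u_0\|=O(\beta_\varepsilon^{\theta_m})$.*

(c) *If $Y$ is finite-dimensional and $C$ is polyhedral, then (3) holds.*

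*Proof* Set $e=u_\varepsilon-u_0$, $y_\varepsilon=w-Gu_\varepsilon$, and $\tau=\langle b,y_0\rangle>0$. Let $\mu_0$ be the element of least norm in $\mathcal M$, and let $\mu_\varepsilon$ be a multiplier of $(P_\varepsilon)$. By (4), $\nu_\varepsilon:=\mu_\varepsilon-\varepsilon\|\mu_\varepsilon\|b\in C^*$. Define $R\geq0$ by

$$R^2=\kappa\|e\|^2+\langle\nu_\varepsilon,y_0\rangle.$$

The two KKT systems give

$$\beta_\varepsilon=\|Se\|^2+\kappa\|e\|^2+\langle\mu_\varepsilon,y_0\rangle,\qquad\beta_\varepsilon=-\langle\mu_0,y_\varepsilon\rangle.$$

By (4), the vector $\mu_0+\varepsilon(1-\varepsilon)^{-1}\|\mu_0\|b$ belongs to $C_\varepsilon^*$, so it is nonnegative on $y_\varepsilon$. Therefore,

$$R^2+\varepsilon\tau\|\mu_\varepsilon\|\le\beta_\varepsilon\le\frac{\varepsilon\|\mu_0\|}{1-\varepsilon}\bigl(\tau+\|G\|\|e\|\bigr).$$

It follows that $\beta_\varepsilon=O(\varepsilon)$, that $R\to0$, and that $\mu_\varepsilon$ stays bounded. Since $G^*\mu_\varepsilon\to-DJ(u_0)\ne0$, the ratio $\beta_\varepsilon/\varepsilon$ also stays away from zero. Moreover,

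$$R^2\le\varepsilon\tau\bigl(\|\mu_0\|-\|\nu_\varepsilon\|\bigr)+O\bigl(\varepsilon(R+\varepsilon)\bigr),\qquad\|G^*\nu_\varepsilon+DJ(u_0)\|=O(R+\varepsilon).\tag{6}$$

All weak cluster points of $\nu_\varepsilon$ thus lie in $\mathcal M$. Hence $\liminf\|\nu_\varepsilon\|\ge\|\mu_0\|$ and $R^2=o(\varepsilon)$, which proves (a).

For (b), consider the face $F=C\cap y_0^\perp$. By (A1), at least one factor of $C$ is replaced in $F$ by a proper face, so $\ell(F)\le m$. By the first bound in (5), $\nu_\varepsilon$ is within $O(R)$ of its projection onto $F$. By (6), this projection is within $O(R+\varepsilon)$ of

$$\mathcal A=\{x\in\operatorname{span}F:G^*x=-DJ(u_0)\}.$$

As $\mathcal M=F\cap\mathcal A$, the second bound in (5), applied to $F$, gives

$$\|\mu_0\|-\|\nu_\varepsilon\|\le\operatorname{dist}(\nu_\varepsilon,\mathcal M)=O\bigl((R+\varepsilon)^{2^{-m}}\bigr).\tag{7}$$

Now (6) yields $(R+\varepsilon)^{2-2^{-m}}=O(\varepsilon)$, and (b) follows. In case (c), Hoffman's error bound for linear systems [14] gives (7) with exponent one, and we conclude in the same way. □

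We next describe the problems used for the lower bounds. Let $K$ be a closed convex cone in a Hilbert space $E$. We say that $K$ *occurs in* $C$ if there are $w\in C\setminus\{0\}$ and a bounded linear map $\iota:E\to Y$ such that

$$w+\iota y\in C\iff y\in K.$$

In this case $\iota K\subset C$, because $C$ is a closed cone. Given a dilating family, the sets $K_\varepsilon=\{y:w+\iota y\in C_\varepsilon\}$ are closed, convex, and nested, and

$$0\in\operatorname{int}K_\varepsilon,\qquad K_\varepsilon+K\subset K_\varepsilon,\qquad\bigcap_\varepsilon K_\varepsilon=K.\tag{8}$$

The lower bounds use no other information about the family.

For a bounded linear map $A:U\to E$ and $a\in U\setminus\{0\}$, consider

$$\text{minimize }J(u)=\langle a,u\rangle+\frac12\|u\|^2,\quad\text{subject to }Au\in K.\tag{$P(A,a)$}$$

Up to an additive constant, this is $(P)$ with $S=0$, $\kappa=1$, $u_d=-a$, and $G=-\iota A$. The regularized constraint is $Au\in K_\varepsilon$. We only use data for which $Au\in K$ implies $\langle a,u\rangle\ge0$. Then $u_0=0$, and (A1) and (A2) hold. We call

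$$g_\varepsilon:=-J(u_\varepsilon)=\beta_\varepsilon-\tfrac12\|u_\varepsilon\|^2$$

the *gain*. By (1),

$$0<g_\varepsilon\le\beta_\varepsilon\le2g_\varepsilon,\qquad\|u_\varepsilon\|\le\|a\|.\tag{9}$$

**Lemma 2.2** *For data as above, the following statements hold.*

(a) *For fixed $\varepsilon$, the solution $u_\varepsilon(A,a)$ is norm continuous in $(A,a)$.*

(b) *If $\dim U<\infty$, $\varepsilon_k\to0$, and $(A_k,a_k)\to(A,a)$, then $u_{\varepsilon_k}(A_k,a_k)\to0$.*

*Proof* (a) Let $K_\varepsilon$ contain the ball of radius $r$ about $0$, and let $u,u'$ be the solutions for $(A,a)$ and $(A',a')$. Put

$$t=\bigl(1+r^{-1}\|A-A'\|\max\{\|a\|,\|a'\|\}\bigr)^{-1}.$$

By convexity, $tA'u$ and $tAu'$ lie in $K_\varepsilon$. Adding the inequalities $\langle a+u,tu'-u\rangle\ge0$ and $\langle a'+u',tu-u'\rangle\ge0$, we obtain

$$\|u-u'\|^2\le\|a-a'\|\|u-u'\|+4(1-t)\|a\|\|a'\|,$$

which proves the claim.

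(b) The sequence is bounded, and each cluster point $u$ satisfies $Au\in K$ and $J(u)\le0$. Thus $u=0$. □

We call a three-dimensional cone *curved* if it is isomorphic to the cone of affine functions that are nonnegative on a compact convex set $B\subset\mathbb R^2$ whose boundary contains a $C^2$ arc of positive curvature. Taking a disc for $B$ shows that $\mathbb S^2_+$ is curved.

**Lemma 2.3**

(a) *Let $C$ be symmetric with $m(C)\ge1$. Then a cone $K=\prod_j\mathbb S^{n_j}_+$ with $n_j\geq1$ and $\sum_j(n_j-1)=m(C)$ occurs in $C$, in such a way that $w+\iota(\operatorname{int}K)\subset\operatorname{int}C$. A curved cone also occurs in $C$.*

(b) *The cone $\ell^2_+$ occurs in $L^2_+$, with an isometry $\iota$ whose range is orthogonal to $w$. Every curved cone also occurs in $L^2_+$.*

*Proof* (a) A factor of rank $r$ has a linear section that is isomorphic to $\mathbb S^r_+$ and meets its interior. For matrix cones we take the real matrices, and for a Lorentz cone a three-dimensional section through the axis. In the section of one factor of smallest rank, we restrict further to the matrices $\operatorname{diag}(1,X)$, where $X$ is absent if the rank is one. The fixed entry defines $w$, and the free blocks define $K$. One free block has order at least two, so $\mathbb S^2_+$ occurs as well.

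(b) Take nonnegative unit vectors $f_0,f_1,\dots$ with disjoint supports, and set $w=f_0$ and $\iota y=\sum_{i\ge1}y_if_i$. For a curved cone, compose $\iota$ with $q\mapsto(2^{-i}q(x_i))_i$, where $\{x_i\}$ is dense in $B$. □

## 3 Lower bounds for arbitrary dilating families

Our first result shows that, over all problems, the order of the estimate (1) cannot be improved.

**Theorem 3.1** *Assume that a curved cone occurs in $C$. For every dilating family, there is a problem $(P)$ with $U=\mathbb R^2$ such that*

$$\limsup_{\varepsilon\downarrow0}\frac{\|u_\varepsilon-u_0\|}{\sqrt{\beta_\varepsilon}}>0.$$

*Proof* Let $K$ be the curved cone and $B$ the associated planar set. Parametrize a compact piece of the interior of the arc by arclength as $p(s)$, $s\in I$. With $\mathbf n(s)$ the inner unit normal, define

$$\xi_s(x)=\langle x-p(s),p'(s)\rangle,\qquad\zeta_s(x)=\langle x-p(s),\mathbf n(s)\rangle.$$

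There is $L\ge1$ such that, on $B$ and for $s,s+h\in I$,

$$\xi_s^2\le L\zeta_s,\qquad|\xi_s-\xi_{s+h}-h|\le L(\zeta_{s+h}+h^2),\qquad\zeta_s\le L(\zeta_{s+h}+h^2).\tag{10}$$

The first inequality follows from the positive curvature near $p(s)$, and from the convexity and boundedness of $B$ elsewhere. The other two follow from the first and from the change of frame

$$\xi_s=h+\xi_{s+h}+O(h)\zeta_{s+h}+O(h^2),\qquad\zeta_s=\zeta_{s+h}+O(h)\xi_{s+h}+O(h^2).$$

For $u=(u^0,u^1)$, set $A_su=u^0\xi_s+u^1\zeta_s$ and $a=(1,0)$. If $A_su\in K$, this function has a minimum along the arc at $p(s)$, which forces $u^0=0$. Thus $P(A_s,a)$ is of the type described in Section 2. Denote its regularized solution and gain by $u_\varepsilon(s)$ and $g_\varepsilon(s)$.

Put $M=9L+1$ and $\eta=1/(2LM^2)$. Fix $\bar s\in\operatorname{int}I$, and let $s=s(\varepsilon)$ maximize

$$\sqrt{g_\varepsilon(s)}-\frac{|s-\bar s|}{2M}\tag{11}$$

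over $I$. By Lemma 2.2, the maximum exists and $g_\varepsilon\to0$ uniformly. Hence $\lambda:=\sqrt{g_\varepsilon(s)}\to0$ and $s\to\bar s$. We claim that $\|u_\varepsilon(s)\|>\eta\lambda$ for all small $\varepsilon$.

Suppose otherwise. Then $u_\varepsilon(s)=(-\beta,u^1)$ with $|u^1|\le\eta\lambda$ and $\lambda^2\le\beta\le2\lambda^2\le\eta\lambda$. Take $h=M\lambda$ and $v=(-7\lambda^2,2\lambda)$, and abbreviate $\xi=\xi_{s+h}$, $\zeta=\zeta_{s+h}$. By (10), we have on $B$

$$\begin{aligned}A_{s+h}v-A_su_\varepsilon(s)&\ge(\beta-7\lambda^2)\xi+2\lambda\zeta+\beta h-2L\eta\lambda(\zeta+h^2)\\&\ge-6\lambda^2|\xi|+\frac\lambda L\xi^2+9L\lambda^3\ \ge\ 0.\end{aligned}$$

By (8), $A_{s+h}v\in K_\varepsilon$. Consequently, $g_\varepsilon(s+h)\ge-J(v)\ge4\lambda^2$ for small $\lambda$. Passing from $s$ to $s+h$ therefore increases (11) by at least $\lambda/2$. This contradiction proves the claim.

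The sets

$$O_k=\bigl\{s\in I:\|u_\varepsilon(s)\|>\eta\sqrt{g_\varepsilon(s)}\text{ for some }\varepsilon<1/k\bigr\}$$

are open by Lemma 2.2 and dense by the claim. By Baire's theorem they have a common point, and (9) completes the proof. □

**Corollary 3.2** *Let $C$ be the product of two nonzero, finite-dimensional, semialgebraic cones. The following statements are equivalent:*

(a) *$C$ is polyhedral.*

(b) *For some dilating family, every problem $(P)$ satisfies (2).*

(c) *For some dilating family, every problem $(P)$ satisfies $\|u_\varepsilon-u_0\|=o(\sqrt{\beta_\varepsilon})$.*

*Proof* (a) ⇒ (b). Every problem is regular by Farkas' lemma, so Proposition 2.1(c) applies.

(b) ⇒ (c). This follows from (3) and $\beta_\varepsilon\to0$.

(c) ⇒ (a). Suppose that one factor is not polyhedral. By a theorem of Klee [15], a compact convex set that is not a polytope has a two-dimensional section that is not a polygon. Applying this to a base, we find a nonpolyhedral three-dimensional linear section $K$ of that factor. It occurs in $C$, with $w$ taken from the other factor.

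A base $B$ of $K^*$ is a planar semialgebraic convex body and is not a polygon. Its boundary consists of finitely many points and analytic arcs [16], so it contains an arc of positive curvature. Thus $K$ is curved, and Theorem 3.1 contradicts (c). □

We now turn to strictly feasible problems. Let $K=\prod_j\mathbb S^{n_j}_+\subset E=\prod_j\mathbb S^{n_j}$ be the cone of Lemma 2.3(a), and let $m=m(C)\ge1$. Split $x\in\mathbb R^m$ into groups $x^{(j)}$ of $n_j-1$ variables, and associate with $X\in E$ the polynomial

$$(\pi X)(x)=\sum_j(1,x^{(j)})\,X_j\,(1,x^{(j)})^{\top}.$$

If $X\in K$, then $\pi X\ge0$, and $\pi X=0$ only for $X=0$. By compactness, $\|X\|\le c\|\pi X\|$ on $K$, for any fixed norm on the quadratic polynomials.

Let $\mathcal Q$ be the span of $1$, $x_i$, and $x_i^2$, $1\le i\le m$. Fix a linear map $\rho:\mathcal Q\to E$ such that $\pi\rho$ is the identity. A nonnegative element of $\mathcal Q$ has the form $c_0+\sum_ic_i(x_i-\bar x_i)^2$ with all $c_i\ge0$, so it belongs to $\pi(K)$. If all $c_i>0$, sharing $c_0$ equally among the blocks shows that it belongs to $\pi(\operatorname{int}K)$.

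For $s\in[0,1]^m$, $t\in\{-1,1\}$, and $u=(u^0,\dots,u^m)$, we define

$$q_{s,t}[u]=u^0(1+t\xi_1)+\sum_{i=1}^{m-1}u^i(\xi_i^2-\xi_{i+1})+u^m\xi_m^2,\qquad\xi=x-s.$$

On $U=\mathbb R^{m+1}\times\ker\pi$, we consider the problem

$$\text{minimize }u^0+\frac12\|(u,z)\|^2,\quad\text{subject to }A_{s,t}(u,z):=\rho\,q_{s,t}[u]+z\in K.\tag{$P_{s,t}$}$$

A feasible point has $u^0=q_{s,t}[u](s)\ge0$, so this problem is of the type described in Section 2. It is also strictly feasible. Indeed, for $u^0=1$ and $u^i=m(u^{i-1})^2$, the minimum of $q_{s,t}[u]$ equals

$$1-\sum_{i=1}^m\frac{(u^{i-1})^2}{4u^i}=\frac34,$$

and hence $q_{s,t}[u]\in\pi(\operatorname{int}K)$.

We denote the gain by $g_\varepsilon(s,t)$. We put $N=2^{m+1}$ and, for $\lambda\in(0,1)$, introduce the increasing scales $\alpha_i=\lambda^{N-2^i}$, $0\le i\le m$. They satisfy

$$\alpha_0=\lambda^{N-1},\qquad\alpha_{i-1}^2=\lambda^N\alpha_i,\qquad\alpha_m=\lambda^{N/2}=\alpha_0^{\theta_m}.\tag{12}$$

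The next lemma transfers a solution from one problem to another at a cost of order $\lambda^N$. We write $e_0=(1,0,\dots,0)\in\mathbb R^{m+1}$.

**Lemma 3.3** *There is a constant $L\ge1$, independent of $\varepsilon$ and of the dilating family, with the following property. Let $0<\lambda\le1/(7m)$, and let the regularized solution $(u,z)$ of $(P_{s,t})$ satisfy $\|(u,z)\|\le\alpha_m$. Suppose that, for some $s'\in[0,1]^m$ and $t'\in\{-1,1\}$,*

$$q_{s,t}[u]=q_{s',t'}[u-\sigma e_0]+\sum_{i=1}^mr_i(x_i-s_i'),$$

*where $0\le\sigma\le\alpha_m$ and $|r_i|\le4\alpha_{i-1}$. Then*

$$g_\varepsilon(s',t')\ge g_\varepsilon(s,t)+\sigma-L\lambda^N.$$

*Proof* Set $\xi'=x-s'$ and

$$v=(7m\lambda^N,\alpha_1,\dots,\alpha_m),\qquad p=q_{s',t'}[v]-\sum_ir_i\xi_i'.$$

In the variables $\xi'$, the polynomial $p$ has constant term $7m\lambda^N$. The coefficient of $(\xi_i')^2$ is $\alpha_i$, and that of $\xi'_i$ is at most $5\alpha_{i-1}$ in absolute value. By (12),

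$$p\ge7m\lambda^N-\sum_{i=1}^m\frac{25\alpha_{i-1}^2}{4\alpha_i}\ge0.$$

Hence $p=\pi X$ for some $X\in K$, and both $\|p\|$ and $\|X\|$ are at most a fixed multiple of $\alpha_m$. Define $u'=u-\sigma e_0+v$ and $z'=z+X-\rho p\in\ker\pi$. Then

$$A_{s',t'}(u',z')=A_{s,t}(u,z)+X\in K_\varepsilon,$$

and $\|(u',z')\|\le c\alpha_m$ with a fixed $c$. Therefore,

$$g_\varepsilon(s',t')\ge-u^0+\sigma-(7m+c^2/2)\lambda^N.$$

Since $-u^0\ge g_\varepsilon(s,t)$ by (9), the proof is complete. □

**Proposition 3.4** *There is $\eta>0$ with the following property. For every $\bar s\in(0,1)^m$, every neighborhood of $\bar s$, and all sufficiently small $\varepsilon$, there are $s$ in that neighborhood and $t\in\{-1,1\}$ such that the regularized solution of $(P_{s,t})$ satisfies*

$$\|(u,z)\|>\eta\,g_\varepsilon(s,t)^{\theta_m}.\tag{13}$$

*Proof* With $L$ from Lemma 3.3, we fix the constants

$$M=2L+2,\qquad\eta_0=\frac12,\qquad\eta_i=\Bigl(\frac{\eta_{i-1}}M\Bigr)^2,\qquad\eta=\eta_m,\qquad\delta=\frac{\eta^2}{4NM^2}.$$

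Set $\Lambda(s)=\max_tg_\varepsilon(s,t)^{1/(N-1)}$. Let $s$ maximize $\Lambda(s)-\delta|s-\bar s|^2$ over $[0,1]^m$, and put $\lambda=\Lambda(s)$, so that $\max_tg_\varepsilon(s,t)=\alpha_0$. By Lemma 2.2, $\lambda\to0$ and $s\to\bar s$ as $\varepsilon\to0$. Let $\varepsilon$ be small, and assume that (13) fails at $s$ for both signs. By (12), both regularized solutions then have norm at most $\eta\alpha_m$.

We first show that the two signs have almost the same gain. For the sign with gain $\alpha_0$, we have $q_{s,t}[u]=q_{s,-t}[u]+2tu^0\xi_1$, and $|2u^0|\le4\alpha_0$ by (9). Lemma 3.3 with $\sigma=0$ gives

$$g_\varepsilon(s,t)\ge\alpha_0-L\lambda^N\ge\eta_0\alpha_0\qquad\text{for both }t=\pm1.\tag{14}$$

We now choose the sign $t$ so that

$$t(s_1-\bar s_1)\le0,\tag{15}$$

and let $(u,z)$ be the corresponding solution. We have $-u^0\ge\eta_0\alpha_0$ and $|u^m|\le\eta_m\alpha_m$. Hence there is $k\in\{1,\dots,m\}$ with

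$$|u^{k-1}|\ge\eta_{k-1}\alpha_{k-1},\qquad|u^k|\le\eta_k\alpha_k.$$

The coefficient of $\xi_k$ in $q_{s,t}[u]$ is $-\phi$, where $\phi=-tu^0$ if $k=1$, and $\phi=u^{k-1}$ otherwise. Put $h=M\lambda^N/\phi$. Then

$$|h|\le\frac M{\eta_{k-1}}\lambda^{2^{k-1}},\qquad|u^k|h^2\le\lambda^N,\qquad|u^kh|\le\alpha_{k-1}.\tag{16}$$

Let $s'$ be obtained by adding $h$ to the $k$th coordinate of $s$. It lies in the cube for small $\varepsilon$. With $\xi'=x-s'$ and $\sigma=\phi h-u^kh^2$, substitution gives

$$q_{s,t}[u]=q_{s',t}[u-\sigma e_0]+t\sigma\xi_1'+2u^kh\,\xi_k'.$$

Here $(M-1)\lambda^N\le\sigma\le(M+1)\lambda^N\le\alpha_0$. Thus Lemma 3.3 applies, and together with (14) it yields

$$g_\varepsilon(s',t)\ge\alpha_0+(M-1-2L)\lambda^N=\lambda^{N-1}(1+\lambda).$$

For small $\lambda$, this implies

$$\Lambda(s')\ge\Lambda(s)+\lambda^2/N.\tag{17}$$

It remains to estimate the change in the penalty. We have

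$$|s'-\bar s|^2-|s-\bar s|^2=2h(s_k-\bar s_k)+h^2.$$

If $k=1$, then $h$ has the sign of $t$, and the first term is nonpositive by (15). If $k\ge2$, then $|h|\le(M/\eta)\lambda^2$ by (16). In both cases, the right-hand side is at most $3(M/\eta)^2\lambda^2$. The penalty therefore increases by at most $3\lambda^2/(4N)$. In view of (17), this contradicts the maximality of $s$. □

We can now prove the main result.

**Theorem 3.5** *Let $C$ be a symmetric cone, and let $m=m(C)$.*

(a) *For a Henig family, every regular problem $(P)$ satisfies $\|u_\varepsilon-u_0\|=O(\beta_\varepsilon^{\theta_m})$.*

(b) *If $m\ge1$, then for every dilating family there is a strictly feasible, hence regular, problem $(P)$ with $\dim U<\infty$ such that*

$$\limsup_{\varepsilon\downarrow0}\frac{\|u_\varepsilon-u_0\|}{\beta_\varepsilon^{\theta_m}}>0.$$

*Proof* Part (a) is Proposition 2.1(b). For (b), let $O_k$ be the set of $s\in[0,1]^m$ for which (13) holds with some sign $t$ and some $\varepsilon<1/k$. This set is open by Lemma 2.2 and dense by Proposition 3.4. By Baire's theorem, we can take $s\in\bigcap_kO_k$. One of the two signs then satisfies (13) along a sequence $\varepsilon_k\to0$. By (9), the corresponding problem $(P_{s,t})$ satisfies the lower bound. By Lemma 2.3(a), it is strictly feasible as a problem over $C$. □

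Since $\theta_m<1$ exactly when $m\ge1$, we obtain the following classification.

**Corollary 3.6** *A symmetric cone has a dilating family for which every regular problem satisfies (2) if and only if it is an orthant or a single Lorentz cone.*

Finally, we consider regular problems over $L^2_+$. Let $K=\ell^2_+$ occur as in Lemma 2.3(b), and take $U=\ell^2$. Let $\mathcal X$ be the set of pairs $(A,\mu)$, where $A$ is a compact operator on $\ell^2$, $\mu\in\ell^2_+$, and $a:=A^*\mu\ne0$. This is an open subset of a complete metric space. Each pair defines a regular problem $P(A,a)$, with multiplier $\iota\mu$. We call a pair *finite* if $\mu$ and the matrix of $A$ have finitely many nonzero entries. The finite pairs are dense in $\mathcal X$.

**Lemma 3.7** *Let $(A,\mu)\in\mathcal X$ be finite, let $0<\delta\le1/2$, and put $\eta=\delta^2/16$. For all small $\varepsilon$, there is a pair $(A',\mu')\in\mathcal X$, depending on $\varepsilon$, such that*

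$$\|A'-A\|\le\delta(1+\|a\|),\qquad\|\mu'-\mu\|\le\delta(1+\|\mu\|),$$

*and whose regularized solution and gain satisfy $\|u'_\varepsilon\|\ge\eta\sqrt{g'_\varepsilon}$. Moreover, $g'_\varepsilon\to0$ as $\varepsilon\to0$.*

*Proof* Suppose that the pair involves only the first $n$ coordinates. We add one unknown $v$ and one constraint, so we work in $\mathbb R^n\times\mathbb R\subset\ell^2$. Let $J$ be the objective of $P(A,a)$, and define

$$V(z)=\max\{-J(u):(Au,z)\in K_\varepsilon\},\qquad z\ge0.$$

By (8), $V$ is bounded, concave, and nondecreasing, with $V(0)>0$. Hence there is $\gamma>0$ with $V(\gamma)=\gamma$, and $V(z)\le\max\{\gamma,z\}$ for all $z\geq0$. As $\varepsilon\to0$, the numbers $\gamma$ and the corresponding maximizers stay bounded. Every cluster point $u$ of the maximizers has $Au\ge0$, hence $J(u)\geq0$. Thus $\gamma\to0$.

Our first candidate is

$$A'(u,v)=(Au,\sqrt\gamma\,v),\qquad\mu'=(\mu,0),$$

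with objective $J(u)+v^2/2$. Let $(\bar u,\bar v)$ be its regularized solution. If $|\bar v|\ge\eta\sqrt\gamma$, then its gain is at most $V(\sqrt\gamma|\bar v|)\le\bar v^2/\eta^2$, as required.

Assume now that $|\bar v|<\eta\sqrt\gamma$. Then $(A\bar u,\eta\gamma)\in K_\varepsilon$, so $-J(\bar u)\le\gamma$. The optimality condition at $(\bar u,\bar v)$ and the convexity of $J$ give

$$-J(u)\le-J(\bar u)+\eta|z|\qquad\text{whenever }(Au,z)\in K_\varepsilon.\tag{18}$$

Taking $z=\gamma$, we get $-\langle a,\bar u\rangle\ge-J(\bar u)\ge(1-\eta)\gamma$.

In this case we use the second candidate

$$A'(u,v)=\bigl(Au,\ \sqrt\gamma\,v-\delta\langle a,u\rangle\bigr),\qquad\mu'=\bigl((1+\delta^2)\mu,\ \delta\bigr),$$

whose objective is $J(u)+\delta\sqrt\gamma\,v+v^2/2$. The point $(\bar u,-\delta\sqrt\gamma/2)$ satisfies its regularized constraint, because $\delta(1/2-\eta)\gamma\ge\eta\gamma$. Its gain $g$ therefore satisfies

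$$g\ge(1-\eta)\gamma+\tfrac38\delta^2\gamma=(1+5\eta)\gamma.\tag{19}$$

Let $(u,v)$ be its regularized solution, and suppose that $|v|<\eta\sqrt g$. Then $\sqrt\gamma|v|\le\eta g$, and (9) gives $|\langle a,u\rangle|\le(2+\eta)g$. Hence $z=\sqrt\gamma\,v-\delta\langle a,u\rangle$ satisfies $|z|\le2g$. By (18),

$$g\le-J(u)+\eta g\le\gamma+3\eta g.$$

This contradicts (19), since $(1-3\eta)(1+5\eta)>1$. Thus $|v|\ge\eta\sqrt g$.

Both candidates satisfy the distance bounds once $\sqrt\gamma\le\delta$. Their data converge as $\varepsilon\to0$, so their gains tend to zero by Lemma 2.2(b). □

**Theorem 3.8** *Let $C=L^2_+$.*

(a) *For a Henig family, every regular problem $(P)$ satisfies $\|u_\varepsilon-u_0\|=o(\sqrt{\beta_\varepsilon})$.*

(b) *Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(r)\to0$ as $r\downarrow0$. For every dilating family, there is a regular problem $(P)$ with $U=\ell^2$ and compact $G$ such that*

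$$\limsup_{\varepsilon\downarrow0}\frac{\|u_\varepsilon-u_0\|}{\omega(\beta_\varepsilon)\sqrt{\beta_\varepsilon}}=\infty.$$

*Proof* Part (a) is contained in Proposition 2.1. For (b), choose $r_j>0$ such that $\omega\le j^{-2}$ on $(0,r_j)$. Let $O_k\subset\mathcal X$ consist of the pairs for which

$$\beta_\varepsilon<r_j\quad\text{and}\quad\|u_\varepsilon\|>\sqrt{\beta_\varepsilon}/j\qquad\text{for some }j\ge k\text{ and some }\varepsilon<1/k.$$

This set is open by Lemma 2.2. To see that it is dense, take a finite pair and a small $\delta$, fix $j>\max\{k,32/\delta^2\}$, and apply Lemma 3.7 and (9) with $\varepsilon$ sufficiently small. By Baire's theorem, some pair belongs to every $O_k$. For that pair and each $k$, the quotient in (b) exceeds $k$ at some $\varepsilon<1/k$. □

## 4 Examples

**Example 4.1** Let $C=\mathbb S^n_+$ with $n\ge3$. Then $m=n-2$, so the optimal exponents for regular problems are $2/3,\,4/7,\,8/15,\dots$ for $n=3,4,5,\dots$. Here $\ker\pi=\{0\}$, and $(P_{s,t})$ has $n-1$ unknowns. For $n=3$, it reads

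$$\text{minimize }u^0+\frac12\|u\|^2,\quad\text{subject to }\begin{pmatrix}1&0&0\\0&(1-ts)u^0+s^2u^1&\frac t2u^0-su^1\\0&\frac t2u^0-su^1&u^1\end{pmatrix}\in\mathbb S^3_+.$$

Every dilating family violates (2) for one of these strictly feasible problems.

For a Henig family, the function $\varepsilon\mapsto\|u_\varepsilon-u_0\|$ is positive and semialgebraic. It is therefore asymptotic to a positive multiple of a power of $\varepsilon$, see [16]. By Proposition 2.1, the problem supplied by Theorem 3.5(b) then satisfies $\|u_\varepsilon-u_0\|\sim c\,\varepsilon^{\theta_{n-2}}$ for some $c>0$.

**Example 4.2** Let $C$ be the product of a nontrivial orthant and $k\ge1$ Lorentz cones, each of dimension at least three. Then $m(C)=k$. The optimal exponent is $2^k/(2^{k+1}-1)$ over regular problems, and $1/2$ over all problems. In particular, the Henig cones of a single Lorentz cone give (2) for all regular problems. After one scalar inequality is added, no dilating family does so.

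**Example 4.3** Let $C=L^2_+[0,1]$. In [6, Example 4.2], condition (2) holds for a nonregular problem over this cone with one unknown. With one unknown it always holds, since $\beta_\varepsilon=|DJ(u_0)|\,|u_\varepsilon-u_0|$. With two unknowns, consider

$$\text{minimize }u^0+\frac12\|u\|^2,\quad\text{subject to }\mathbf 1_{(1/2,1]}+\bigl[u^0\sin(4\pi x-s)+u^1\bigl(1-\cos(4\pi x-s)\bigr)\bigr]\mathbf 1_{[0,1/2]}\in C.$$

These are the problems in the proof of Theorem 3.1 when $B$ is the unit disc. For every dilating family, there is a residual set of $s\in[0,1]$ for which the error is not $o(\sqrt{\beta_\varepsilon})$. Two is thus the smallest number of unknowns for which Theorem 3.1 can hold.

## 5 Conclusions

We have determined how far the estimate $\|u_\varepsilon-u_0\|=O(\sqrt{\beta_\varepsilon})$ can be improved by the choice of a nested dilating family, for several classes of cones and under (A1) and (A2). If a curved cone occurs in $C$, no improvement of the order is valid for all problems. For regular problems over symmetric cones and over $L^2_+$, an improvement is possible, and the Henig cones already give the best one. For $\mathbb S^n_+$ with $n\geq3$ and for $L^2_+$, the strict minimality condition of [6] therefore cannot be secured by designing the cones independently of the problem.

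Our constructions choose the operator $G$ after the family has been fixed. They do not exclude better rates for cones adapted to one operator, such as the control-to-state map of a given partial differential equation.

## References

1. Khan, A.A., Sama, M.: A new conical regularization for some optimization and optimal control problems: convergence analysis and finite element discretization. Numer. Funct. Anal. Optim. **34**(8), 861–895 (2013)
2. Henig, M.I.: Proper efficiency with respect to cones. J. Optim. Theory Appl. **36**(3), 387–407 (1982)
3. Borwein, J.M., Zhuang, D.: Super efficiency in vector optimization. Trans. Amer. Math. Soc. **338**(1), 105–122 (1993)
4. López, R., Sama, M.: Stability and sensivity analysis for conical regularization of linearly constrained least-squares problems in Hilbert spaces. J. Math. Anal. Appl. **456**(1), 476–495 (2017)
5. Huerga, L., Khan, A.A., Sama, M.: A Henig conical regularization approach for circumventing the Slater conundrum in linearly $\ell^p_+$-constrained least squares problems. J. Appl. Numer. Optim. **1**(2), 117–129 (2019)
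6. Khan, A., Sama, M.: Stability analysis of conically perturbed linearly constrained least-squares problems by optimizing the regularized trajectories. Optim. Lett. **15**, 2127–2145 (2021)
7. Jadamba, B., Khan, A.A., Sama, M.: Stable conical regularization by constructible dilating cones with an application to $L^p$-constrained optimization problems. Taiwanese J. Math. **23**(4), 1001–1023 (2019)
8. Daniel, J.W.: The continuity of metric projections as functions of the data. J. Approx. Theory **12**, 234–239 (1974)
9. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
10. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**(4), 1228–1248 (2000)
11. Lourenço, B.F.: Amenable cones: error bounds without constraint qualifications. Math. Program. **186**, 1–48 (2021). Numbering as in arXiv:1712.06221
12. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
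13. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Clarendon Press, Oxford (1994)
14. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
15. Klee, V.: Some characterizations of convex polyhedra. Acta Math. **102**, 79–107 (1959)
16. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
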